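# The Optimal Loss Tail for Gradient Descent on Deep Networks Is Log-Normal

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear classifiers on separable data, Nacson et al. (2019) found that the exponential tail of the logistic loss gives the fastest convergence of the margin. We determine the optimal tail for deep homogeneous networks, ReLU networks included, and it is a different one. With the log-normal tail $\ell(z)=\exp(-\log^2 z)$, once the data are separated, gradient descent with any constant step size brings the normalized margin within $O(1/\sqrt{\log t})$ of the margin of a KKT point. This holds for every network and dataset. No strictly decreasing, eventually convex loss has a worst-case exponent above $1/2$, and every loss that attains $1/2$ satisfies $-\ell'(z)=\exp(-(\log z)^{2+o(1)})$. The logistic loss is exponentially slower in the worst case: its gap is $\Omega((\log\log t)^{-L/(L-2)})$ on a convolutional ReLU network of even depth $L\ge4$. With normalized steps, the log-normal tail gives a polynomial rate on every network, and the rate $O(\log t/\sqrt t)$ on every smooth one.

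## 1 INTRODUCTION

Gradient descent (GD) keeps changing a classifier long after the training error reaches zero. For linear predictors and the logistic loss, the margin approaches its maximum at the rate $1/\log t$ (Soudry et al., 2018). Nacson et al. (2019) asked whether another loss would do better. Within a broad family of tails they found the exponential tail to be optimal, and they suggested that this may explain its popularity. They obtained similar rates for deep linear networks. They also showed that normalized steps accelerate the linear case to $O(\log t/\sqrt t)$, and their experiments suggested a benefit for deep networks.

Their questions were motivated by nonlinear networks. There, GD is now known to approach KKT points of the maximum-margin problem (Lyu and Li, 2020; Schechtman and Schreuder, 2025). These results do not say how fast the margin converges, or which loss makes it converge fastest. We address the following questions for discrete-time GD on homogeneous networks of any depth, without assuming smoothness or any nondegeneracy of the limit.

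1. *Is there a rate that holds for every network?* Yes. With the log-normal tail, the margin gap is $O(1/\sqrt{\log t})$. The exponent does not depend on the depth, the width or the data.
2. *Which tail is optimal?* The log-normal one. No eventually convex loss improves the exponent $1/2$, and only tails $\exp(-(\log z)^{2+o(1)})$ can attain it.
3. *How far from optimal is the logistic loss?* In the worst case it needs doubly exponentially many steps to reach a given gap, where the log-normal tail needs singly exponentially many. It also has a slower rate on fully connected networks of depth at least five whenever there are fewer examples than input dimensions.
4. *Do normalized steps accelerate deep networks?* Yes. With the log-normal tail, the rate $O(\log t/\sqrt t)$ extends to all smooth networks, and ReLU networks have a polynomial rate.

## 2 SETUP AND REVIEW OF PREVIOUS RESULTS

Let $\{(\mathbf x_n,y_n)\}_{n=1}^N\subset\mathbb R^d\times\{\pm1\}$ be a dataset and $\Phi(\theta;\mathbf x)$ a network with parameters $\theta\in\mathbb R^k$. Put $q_n(\theta)=y_n\Phi(\theta;\mathbf x_n)$. We minimize $\sum_n\ell(q_n(\theta))$.

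Backpropagation through a nonsmooth network is described by a *conservative field* (Bolte and Pauwels, 2021). This is a locally bounded set-valued map $D_n$ with closed graph and nonempty values that obeys the chain rule: along any absolutely continuous curve, for almost every $s$, we have $\frac{d}{ds}q_n(\theta(s))=\langle g,\theta'(s)\rangle$ for all $g\in D_n(\theta(s))$.

**Assumption 1.** Each $q_n$ is locally Lipschitz, semialgebraic, and positively homogeneous of integer degree $L\ge1$. It has a semialgebraic, convex-valued conservative field $D_n$ with $D_n(c\theta)=c^{L-1}D_n(\theta)$ for $c>0$.

This covers bias-free networks built from fully connected, convolutional, ReLU, leaky ReLU and max-pooling layers. For $D_n$ one may take the Clarke subdifferential or the convex hull of the backpropagation outputs. The chain rule along rays gives Euler's identity, $\langle g,\theta\rangle=Lq_n(\theta)$ for $g\in D_n(\theta)$.

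We call the network *smooth* if, away from the origin, $D_n=\{\nabla q_n\}$ and $\nabla q_n$ is locally Lipschitz. Linear and squared-ReLU networks are smooth.

The GD iterates with step sizes $\eta_t>0$ satisfy
$$\theta_{t+1}\in\theta_t-\eta_t\sum_n\ell'(q_n(\theta_t))\,D_n(\theta_t).\tag{1}$$
We write
$$r_t=\|\theta_t\|,\qquad \tau_t=\log r_t,\qquad u_t=\theta_t/r_t,\qquad \lambda_t=\|\theta_{t+1}-\theta_t\|/r_t .$$

**Definition 1.** The *margin* is $\gamma(\theta)=\min_nq_n(\theta)/\|\theta\|^L$. A unit vector $u$ with $\gamma(u)>0$ is a *KKT direction* if
$$L\gamma(u)\,u\in\operatorname{conv}\bigcup_{n:\,q_n(u)=\gamma(u)}D_n(u).$$
Let $\Gamma$ be the set of margins of KKT directions, and put $\operatorname{gap}(\theta)=\operatorname{dist}(\gamma(\theta),\Gamma)$.

These are the directions of the KKT points of the problem $\min\|\theta\|^2$ subject to $q_n(\theta)\ge1$. The set $\Gamma$ is finite (Lemma 2). For a linear predictor its only element is the maximum margin.

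**Definition 2.** A trajectory is *separating* if $\liminf_t\gamma(\theta_t)>0$.

**Linear models.** Nacson et al. (2019) write $-\ell'=e^{-f}$. Under assumptions on the existence of limit directions, they prove convergence to the maximum margin when $zf'(z)\to\infty$. With further regularity, they show that the best rate for a fixed step size is $1/\log t$, and that the exponential tail attains it. Log-normal tails belong to their family and offer no advantage there.

**Homogeneous networks.** Lyu and Li (2020) prove that limit directions are KKT directions for gradient flow, and for GD on smooth networks. Ji and Telgarsky (2020) prove that the direction of the flow converges, and list discrete steps and rates as open problems. Schechtman and Schreuder (2025) treat separating trajectories of (1) on nonsmooth networks, with the exponential or logistic loss. They prove that the margin converges and that limit directions are KKT directions, without a rate for the margin.

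## 3 MAIN RESULTS

Constants in asymptotic notation may depend on the network, the data, the loss and the trajectory.

### 3.1 Homogeneous networks with general tails

**Assumption 2.** The loss is $C^1$ with $\ell'<0$. For large $z$ it has the form $\ell(z)=\exp(-\psi(\log z))$, where $\psi$ is $C^2$, $\psi'\to\infty$, and $0\le\psi''\le K\psi'$ for some $K$.

**Remark 1.** Examples are the exponential loss ($\psi(s)=e^s$), the logistic loss, the tails $\exp(-z^\nu)$ with $\nu>0$, and the tails $\exp(-\log^\mu z)$ with $\mu>1$. A convex loss with Lipschitz derivative and log-normal tail is
$$\ell_{\rm LN}(z)=\begin{cases}\exp(-\log^2z),&z\ge e,\\ (3e-2z)/e^2,&z<e.\end{cases}$$

The loss enters the analysis through its *temperature*
$$T(\tau)=1/\psi'(L\tau).$$
At log-norm $\tau$, the gradient is dominated by the examples whose normalized margins are within $O(T(\tau))$ of the smallest one.

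**Theorem 1.** Under Assumption 1 there are $\delta>0$ and $M$, depending only on the network and the data, with the following property. Let $\ell$ satisfy Assumption 2, and consider a separating trajectory with $r_t\to\infty$. Suppose that either

- **(a)** $\lambda_t\le(T(\tau_t)/\tau_t)^M$ for all large $t$, or
- **(b)** the network is smooth and $\lambda_t=o(T(\tau_t))$.

Then every limit point of $u_t$ is a KKT direction, and $\gamma(\theta_t)$ converges to some $\gamma_\infty\in\Gamma$. For all large $t$,
$$-C\,T(\tau_t)\ \le\ \gamma_\infty-\gamma(\theta_t)\ \le\ C\left(T(\tau_t/2)+\tau_t^{-1-\delta}\right).\tag{2}$$

The proof is in Appendix D, and Appendix B gives the idea.

### 3.2 Rates of convergence

A lighter tail lowers the temperature in (2), but it also slows the growth of $\tau_t$. The next theorem quantifies this trade-off.

**Theorem 2.** Under Assumptions 1 and 2, fix any constant step size $\eta>0$. Every separating trajectory satisfies the hypotheses of Theorem 1(a), and $\psi(L\tau_t)=\Theta(\log t)$. In particular, for the tail $\exp(-\log^\mu z)$ with $\mu>1$,
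$$\operatorname{gap}(\theta_t)=O\left((\log t)^{-\min\{1/\mu,\ 1-1/\mu\}}\right),$$
which is $O(1/\sqrt{\log t})$ for the log-normal tail.

Moreover, for every $\gamma_0>0$ there is $R$ such that a single iterate with margin at least $2\gamma_0$ and norm at least $R$ makes the trajectory separating.

For the exponential and logistic losses, the theorem gives only $O((\log\log t)^{-1-\delta})$. The following lower bounds show that this difference is real. They do not require Assumption 2.

**Theorem 3.** Let $\ell$ be any $C^1$ loss with $\ell'=-e^{-f}<0$ that is convex on some half-line $[z_0,\infty)$. Fix $\eta>0$ and an even $L\ge4$. There are two separating trajectories with step size $\eta$ that have the properties below. The first trains a depth-$L$ convolutional ReLU network, and the second trains a linear predictor. The networks and datasets do not depend on $\ell$ or $\eta$.

1. On the first trajectory, $\operatorname{gap}(\theta_t)=\Omega(\tau_t^{-L/(L-2)})$. For the exponential and logistic losses this is $\Omega((\log\log t)^{-L/(L-2)})$.
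2. If both trajectories have gap $O((\log t)^{-\kappa})$ for some $\kappa\in(0,1)$, then for all large $z$,
$$c\,(\log z)^{\frac1{1-\kappa}}\ \le\ f(z)\ \le\ C\,(\log z)^{\frac{L}{(L-2)\kappa}}.\tag{3}$$

Define the *exponent* $\kappa(\ell)$ as the supremum of those $\kappa\in(0,1)$ for which the gap is $O((\log t)^{-\kappa})$ on every separating constant-step trajectory, for every network and dataset satisfying Assumption 1. If there is no such $\kappa$, put $\kappa(\ell)=0$.

**Corollary 1 (The optimal tail).** Every loss covered by Theorem 3 satisfies
$$\kappa(\ell)\le\tfrac12=\kappa(\ell_{\rm LN}),$$
and equality forces $f(z)=(\log z)^{2+o(1)}$. The tail $\exp(-\log^\mu z)$ with $\mu>1$ has exponent exactly $\min\{1/\mu,1-1/\mu\}$. The logistic loss and all tails $\exp(-z^\nu)$ have exponent $0$.

*Proof.* Let $0<\kappa<\kappa(\ell)$. Then (3) holds for every even $L\ge4$. Letting $L\to\infty$, all limit points of $\log f(z)/\log\log z$ lie between $1/(1-\kappa)$ and $1/\kappa$. This gives $\kappa\le1/2$, the case of equality, and the upper bounds on the exponents of the listed tails. Theorem 2 gives the matching lower bounds. ∎

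The convolutional example is specially constructed. The logistic loss also falls behind in an ordinary setting.

**Theorem 4.** Consider a network as in Assumption 1 with $L\ge3$ and a fully connected first layer $W$, trained by backpropagation with the exponential or logistic loss and a constant step size. Suppose the inputs do not span $\mathbb R^d$, and the initial $W$ does not vanish on their orthogonal complement. If the trajectory is separating, then
$$\operatorname{gap}(\theta_t)=\Omega\left((\log t)^{-2/L}\right).$$

The conditions on the inputs and on $W$ hold for every dataset with $N<d$ and almost every initialization. For $L\ge5$, this lower bound is asymptotically larger than the upper bound for $\ell_{\rm LN}$.

### 3.3 Faster rates using variable step sizes

In *normalized GD* we prescribe the relative step $\lambda_t$. That is, $\eta_t$ in (1) is chosen so that $\|\theta_{t+1}-\theta_t\|=\lambda_t\|\theta_t\|$.

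**Theorem 5.** Under Assumption 1, consider a separating trajectory of normalized GD with the loss $\ell_{\rm LN}$.

1. If the network is smooth and $\lambda_t=1/(\sqrt{t+1}\,\log(t+3))$, then $\operatorname{gap}(\theta_t)=O(\log t/\sqrt t)$.
2. For any network, if $0<\kappa<1/(2M+1)$ and $\lambda_t=(t+1)^{\kappa-1}$, then $\operatorname{gap}(\theta_t)=O(t^{-\kappa})$.

**Remark 2.** A polynomial rate is the best one can ask for. In the convolutional example of Theorem 3, the gap is $\Omega(t^{-L/(L-2)})$ for every loss with $\ell'<0$ and all positive step sizes for which the norm diverges (Appendix F.1).

## 4 DISCUSSION

The tail of the loss acts as a cooling schedule. For a linear predictor, the direction settles quickly at each temperature, so fast cooling works well. A deep network can have a very flat margin landscape, on which the direction needs a large increase of $\log\|\theta\|$ to settle. The exponential tail makes this increase doubly exponentially expensive. The log-normal tail balances the error due to temperature against the error due to flatness.

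The results have several limits. They are asymptotic, they concern the phase after separation, and we have not tested them experimentally. The limit is a KKT value, which need not be globally optimal and may differ between losses. Optimality refers to the worst-case exponent over all networks, so a fixed architecture may admit a better one. For normalized GD on smooth networks, we leave open where the optimal exponent lies between $1/2$ and $1$. For normalized GD on ReLU networks, our exponent depends on the network.

# Appendix

## A Additional Related Work

1. For linear models, Rosset et al. (2004) and Ji et al. (2020) study which losses lead to the maximum margin. Faster linear rates come from a sharper analysis of normalized steps (Ji and Telgarsky, 2021), momentum (Ji et al., 2021) and rescaling (Wang et al., 2024). Smorodinsky et al. (2026) prove a $\Theta(1/\log t)$ rate for the input-space margin of a two-neuron ReLU network on two examples.
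2. The smoothed margin in Lemma 1 is due to Lyu and Li (2020), as is the condition behind its monotonicity, which in our notation is convexity of $\psi$. Schechtman and Schreuder (2025) view the directions $u_t$ as an Euler scheme on the sphere, as we do.
3. Lemma 2 uses the classical curve-selection argument for Łojasiewicz inequalities (Kurdyka, 1998; Bolte et al., 2007). Applying it jointly to the direction and the example weights makes it independent of the loss.
4. Lemma 3 builds on the idea of projecting iterates onto nearby strata and switching between strata, due to Lai and Song (2025) and Chzhen and Schechtman (2026). We need a chain rule for all the $q_n$ at once, because their weights change with time, so we give a full proof.

## B Tail Analysis: Proof Sketch

This section is informal and is not used in the proofs.

With $\tau$ as time, the direction performs gradient ascent on a smoothed margin that is within $O(T)$ of $\gamma$. While the gap $\Delta$ is much larger than $T$, a Łojasiewicz inequality gives $d\Delta/d\tau\le-c\Delta^{2\alpha}$ with $\alpha<1$. Hence $\Delta\lesssim T+1/\tau$ on every network, and the power of $\tau$ cannot be improved uniformly.

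Reaching log-norm $\tau$ takes $t$ steps, where $\log t\approx\psi(L\tau)\approx L\int^\tau d\tau'/T(\tau')$. A gap of $\epsilon$ needs $\tau\approx1/\epsilon$ and $T\approx\epsilon$, so $\log t\approx\epsilon^{-2}$. Meeting both needs for all $\epsilon$ means $T\approx1/\tau$, that is, $\psi(s)\approx s^2$.

## C Auxiliary Lemmas

The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Let $\mathbb S$ be the unit sphere of $\mathbb R^k$.

### C.1 The smoothed margin

Assumption 2 makes $\log\psi'$ eventually $K$-Lipschitz. It also gives $\psi'=O(\psi)$ and $s=o(\psi(s))$. So a bounded shift of the argument changes $\psi$, $\psi'$ and $T$ by bounded factors. Also, $T$ is nonincreasing and tends to $0$.

Fix a compact interval $I\subset(0,\infty)$. For $q\in I^N$ and large $\tau$, define
$$\Psi(\tau,q)=e^{-L\tau}\,\ell^{-1}\Big(\sum_n\ell(e^{L\tau}q_n)\Big),\qquad \omega_n=\frac{\partial\Psi}{\partial q_n}=\frac{\ell'(e^{L\tau}q_n)}{\ell'(e^{L\tau}\Psi)}.$$

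**Lemma 1.** Write $T=T(\tau)$. Uniformly over $q\in I^N$ and large $\tau$:

1. $0\le\min_nq_n-\Psi\le CT$ and $\partial_\tau\Psi\ge0$.
2. $\sum_n\omega_n\asymp1$ and $\sum_n\omega_n(q_n-\Psi)^2\le CT^2$.
3. The first partial derivatives of $\omega_n$ in $(\tau,q)$ are $O(1/T)$.

*Proof.* Put $s_n=L\tau+\log q_n$, $\bar s=L\tau+\log\Psi$ and $d_n=\psi(s_n)-\psi(\bar s)$. By definition $\sum_ne^{-d_n}=1$, so $d_n\ge0$ and $\min_nd_n\le\log N$. Convexity of $\psi$ gives
$$0\le s_n-\bar s\le d_n/\psi'(\bar s).$$
Since $\bar s\to\infty$ as $\tau\to\infty$, it follows that $\bar s=L\tau+O(1)$. Therefore $\psi'(\bar s)\asymp\psi'(s_n)\asymp1/T$ and $0\le q_n-\Psi\le CTd_n$. Differentiation gives
$$\omega_n=\frac{\Psi}{q_n}\,e^{-d_n}\frac{\psi'(s_n)}{\psi'(\bar s)}\asymp e^{-d_n},\qquad \partial_\tau\Psi=L\Psi\Big(\sum_ne^{-d_n}\frac{\psi'(s_n)}{\psi'(\bar s)}-1\Big)\ge0 .$$
Parts 1 and 2 follow, because $d^2e^{-d}$ is bounded on $[0,\infty)$.

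The same formulas show that $s_n$ and $\bar s$ have bounded partial derivatives. So those of $d_n$ are $O(1/T)$, and those of the other terms of $\log\omega_n$ are $O(1)$. This proves part 3. ∎

### C.2 A gradient inequality that does not depend on the loss

We use three standard facts (Bochnak et al., 1998; van den Dries, 1998).

- Sets defined by first-order formulas from semialgebraic data are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of one variable is given near $0^+$ by a convergent Puiseux series.

We also use the projection formula of Bolte and Pauwels (2021, Section 4). For a semialgebraic function with a semialgebraic conservative field, there is a finite semialgebraic $C^2$ stratification with two properties. The function is $C^2$ on each stratum, and the tangential part of every element of the field is the gradient along the stratum.

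Taking a common refinement, we partition $\mathbb S$ into finitely many semialgebraic $C^2$ submanifolds. The frontier of each stratum lies in strata of lower dimension, each $q_n$ is $C^1$ on each stratum, and
$$P(u)\,g=\operatorname{grad}q_n(u)\qquad\text{for all }u\in\mathbb S,\ g\in D_n(u).\tag{4}$$
Here $P(u)$ is the orthogonal projection onto the tangent space of the stratum of $u$, and $\operatorname{grad}$ is the gradient along that stratum. Note that $P(u)u=0$ and that $\operatorname{grad}q_n$ is bounded. For a smooth network, the single stratum $\mathbb S$ has all these properties.

For $u\in\mathbb S$ and a probability vector $p$, put
$$H(u,p)=\sum_np_nq_n(u),\qquad \mathcal R(u,p)^2=\Big\|\sum_np_n\operatorname{grad}q_n(u)\Big\|^2+\sum_np_n\big(q_n(u)-H(u,p)\big)^2 .$$

**Lemma 2.** For every $\gamma_*\in\mathbb R$ there are $\alpha\in(\frac12,1)$ and $c,\epsilon_0>0$ such that
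$$|H-\gamma_*|\le\epsilon_0\quad\Longrightarrow\quad\mathcal R\ge c\,|H-\gamma_*|^\alpha .$$
Consequently $\Gamma$ is finite.

*Proof.* We treat $H>\gamma_*$, as the other side is symmetric. The range of $H$ is semialgebraic, so we may assume that it contains $\gamma_*+s$ for all small $s>0$. Otherwise the claim is empty.

Let $\phi(s)=\inf\{\mathcal R:H=\gamma_*+s\}$. Choose semialgebraically a pair $(u(s),p(s))$ with $H=\gamma_*+s$ and $\mathcal R\le\phi(s)+s$. Put $\xi_n(s)=\sqrt{p_n(s)}$.

For small $s$, the point $u(s)$ stays in one stratum, and the bounded curve $(u,\xi)$ is given by Puiseux series. Hence $\|u'\|+\|\xi'\|\le Cs^{-\alpha}$ for some $\alpha\in(\frac12,1)$. Differentiating $H=\gamma_*+s$ and using $\sum_n\xi_n\xi_n'=0$ gives
$$1=\Big\langle\sum_np_n\operatorname{grad}q_n,\ u'\Big\rangle+2\sum_n\xi_n'\,\xi_n(q_n-H)\le C\,\mathcal R\,s^{-\alpha},$$
by Cauchy–Schwarz. So $\phi(s)\ge cs^\alpha-s\ge cs^\alpha/2$ for small $s$.

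At a KKT direction $u$, the weights $p$ from Definition 1 give $H=\gamma(u)$ and, by (4), $\mathcal R=0$. The inequality therefore shows that the bounded set $\Gamma$ has no accumulation point. ∎

### C.3 A chain rule for sequences with small steps

Let $F(u)=(q_1(u),\dots,q_N(u),u)$, which is Lipschitz on $\mathbb S$. Let $F'(u)$ be the linear map
$$w\mapsto\big(\langle\operatorname{grad}q_1(u),w\rangle,\dots,\langle\operatorname{grad}q_N(u),w\rangle,\ P(u)w\big).$$

**Lemma 3.** There is an integer $m$ such that the following holds for every $\Lambda>0$ and all sufficiently small $\epsilon$. Let $u_0,\dots,u_J\in\mathbb S$ be any sequence with steps of length at most $\epsilon^m$ and total length at most $\Lambda$. Then there are points $\tilde u_0,\dots,\tilde u_{J-1}\in\mathbb S$ with
$$\|\tilde u_t-u_t\|\le\epsilon,\qquad\|P(\tilde u_t)g-\operatorname{grad}q_n(\tilde u_t)\|\le\epsilon\quad\text{for all }n\text{ and }g\in D_n(u_t),\tag{5}$$
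and, for all $0\le a\le b\le J$,
$$\Big\|F(u_b)-F(u_a)-\sum_{t=a}^{b-1}F'(\tilde u_t)(u_{t+1}-u_t)\Big\|\le C\epsilon.\tag{6}$$
The constant $C$ depends only on $\Lambda$, the network and the data.

*Proof.* Let $Z_i$ be the union of the strata of dimension at most $i$. These sets are closed, with $Z_{-1}=\emptyset$ and $Z_{k-1}=\mathbb S$. The distance to the empty set is $+\infty$.

**Step 1: A local estimate.** Given $\rho>0$, call $\sigma\in(0,\rho/4]$ *good* if the following holds for every $i$. Whenever $u,u'\in\mathbb S$ satisfy
$$\operatorname{dist}(u,Z_{i-1})\ge\rho,\qquad\operatorname{dist}(u,Z_i)\le\sigma,\qquad\|u'-u\|\le\sigma,$$
they have unique nearest points $\pi_iu,\pi_iu'$ in $Z_i$, and
$$\|F(\pi_iu')-F(\pi_iu)-F'(\pi_iu)(u'-u)\|\le\rho\|u'-u\|,\tag{7}$$
$$\|P(\pi_iu)g-\operatorname{grad}q_n(\pi_iu)\|\le\rho\quad\text{for all }n\text{ and }g\in D_n(u).\tag{8}$$

We claim that all sufficiently small $\sigma$ are good. The nearest points to $u$ lie in $\{w\in Z_i:\operatorname{dist}(w,Z_{i-1})\ge\rho/2\}$, a compact subset of the $C^2$ manifold $Z_i\setminus Z_{i-1}$. On a neighborhood of this compact set, $\pi_i$ is well defined and $F\circ\pi_i$ is $C^1$, with derivative $F'(w)$ at points $w$ of the manifold. Uniform continuity of the derivative gives (7). If (8) failed for a sequence $\sigma\to0$, compactness and the closed graph of $D_n$ would contradict (4).

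Goodness is a first-order condition on $(\rho,\sigma)$, and it is preserved when $\sigma$ decreases. So the supremum of the good $\sigma$ is a positive semialgebraic function of $\rho$. Hence there is an integer $m_0\ge2$ such that $\rho^{m_0}$ is good for all small $\rho$.

**Step 2: Assigning steps to strata.** Define
$$\rho_{-1}=\epsilon,\qquad\sigma_i=\rho_{i-1}^{m_0},\qquad\rho_i=\sigma_i^2\qquad(0\le i\le k-1).$$
Put $m=(2m_0)^k$, so that $\rho_{k-1}=\epsilon^m$.

We partition $\{0,\dots,J-1\}$ in stages $i=0,\dots,k-1$. At the start of stage $i$, every unassigned index satisfies $\operatorname{dist}(u_t,Z_{i-1})\ge\rho_{i-1}$. Scan each maximal interval of unassigned indices from the left, as follows.

- Let $t'$ be the first index with $\operatorname{dist}(u_{t'},Z_i)\le\rho_i$. If there is none, stop.
- Let $t^*$ be the first later index with $\operatorname{dist}(u_{t^*},Z_i)>\sigma_i$. If there is none, let $t^*$ be one past the end of the interval.
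- Let $t''$ be the last index in $[t',t^*)$ with $\operatorname{dist}(u_{t''},Z_i)\le\rho_i$.
- Assign $[t',t'']$ as an *$i$-piece*, and resume the scan at $t^*$.

Indices left unassigned satisfy $\operatorname{dist}(u_t,Z_i)>\rho_i$, as the next stage requires. None remain after the last stage. For $t$ in an $i$-piece, put $\tilde u_t=\pi_iu_t$. Then (8) gives (5).

Let $n_i$ be the number of $i$-pieces. At stage $i$ there are at most $1+\sum_{j<i}n_j$ intervals to scan. Between the starts of consecutive $i$-pieces in one interval, the sequence travels at least $\sigma_i-\rho_i\ge\sigma_i/2$. Thus
$$n_i\le1+\sum_{j<i}n_j+2\Lambda/\sigma_i,$$
and induction gives $n_i\le C/\sigma_i$.

**Step 3: Summing the errors.** Sum (7) over the part of each piece that lies in $[a,b)$. The right-hand sides add up to at most $\epsilon\Lambda$. It remains to replace $F(\pi_iu_t)$ by $F(u_t)$ at the two ends of each telescoping sum.

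For a whole $i$-piece, both $u_{t'}$ and $u_{t''+1}$ are within $2\rho_i$ of $Z_i$. Whole pieces therefore cost at most $C\sum_in_i\rho_i\le C\sum_i\sigma_i\le C\epsilon$. At most two pieces are cut by $a$ or $b$, and each costs at most $C\sigma_0\le C\epsilon$. This proves (6). ∎

## D Proof of Theorem 1

Take $M=3m+1$, with $m$ from Lemma 3. After discarding finitely many iterates, we have $\gamma(\theta_t)\ge\gamma_0>0$ for all $t$. Let $I=[\gamma_0/2,\ \max_{n,\,u\in\mathbb S}q_n(u)]$.

**Step 1: The dynamics on the sphere.** Define
$$h_t=\eta_tr_t^{L-2}\sum_n|\ell'(q_n(\theta_t))|,\qquad p_{n,t}=\frac{|\ell'(q_n(\theta_t))|}{\sum_{n'}|\ell'(q_{n'}(\theta_t))|},\qquad H_t=H(u_t,p_t).$$
By homogeneity, there are $g_{n,t}\in D_n(u_t)$ such that
$$\theta_{t+1}=r_t\big((1+LH_th_t)\,u_t+h_tv_t\big),\qquad v_t=\sum_np_{n,t}\,g_{n,t}-LH_tu_t.\tag{9}$$
Euler's identity gives $v_t\perp u_t$. Both $v_t$ and $H_t$ are bounded, and $H_t\ge\gamma_0$. Hence $h_t\asymp\lambda_t\to0$, and
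$$\tau_{t+1}-\tau_t\asymp h_t,\qquad\|u_{t+1}-u_t\|\le h_t\|v_t\|,\qquad u_{t+1}-u_t=h_tv_t+O(h_t^2\|v_t\|).\tag{10}$$

For large integers $j$, define the block $B_j=\{t:j\le\tau_t<j+1\}=[t_j,t_{j+1})$ and put $T_j=T(j)$. By (10), $\sum_{t\in B_j}h_t\asymp1$.

Write $q(u)=(q_n(u))_n$. Put $V_t=\Psi(\tau_t,q(u_t))$ and $\omega_t=\omega(\tau_t,q(u_t))$. By Lemma 1, $\omega_t=\Omega_tp_t$ for a scalar $\Omega_t\asymp1$.

**Step 2: Ascent on a block.** Let $e_j=CT_j^2/j^3$ for a large constant $C$. We construct points $\tilde u_t$ with $\|\tilde u_t-u_t\|\le T_j$ on $B_j$, such that $\tilde v_t=\sum_np_{n,t}\operatorname{grad}q_n(\tilde u_t)$ satisfies, for every $[a,b)\subset B_j$,
$$V_b-V_a\ge c\sum_{t=a}^{b-1}h_t\|\tilde v_t\|^2-e_j,\qquad\|u_b-u_a\|\le\sum_{t=a}^{b-1}h_t\|\tilde v_t\|+e_j.\tag{11}$$
In both cases we start from the following consequence of parts 1 and 3 of Lemma 1:
$$V_{t+1}-V_t\ge\langle\omega_t,\ q(u_{t+1})-q(u_t)\rangle-C\|u_{t+1}-u_t\|^2/T_j.\tag{12}$$

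*Case (b).* Use the single stratum $\mathbb S$ and $\tilde u_t=u_t$, so that $\tilde v_t=v_t$. Smoothness gives
$$q_n(u_{t+1})-q_n(u_t)=\langle\operatorname{grad}q_n(u_t),u_{t+1}-u_t\rangle+O(\|u_{t+1}-u_t\|^2).$$
By (10) and (12), $V_{t+1}-V_t\ge(\Omega_t-Ch_t/T_j)\,h_t\|v_t\|^2$. Since $h_t=o(T_j)$, this and (10) give (11).

*Case (a).* Put $\epsilon=(T_j/j)^3$. For large $j$, both $h_t$ and $\|u_{t+1}-u_t\|$ are at most $\epsilon^m$ on $B_j$. The length of the path over $B_j$ is bounded uniformly in $j$. Take $\tilde u_t$ from Lemma 3.

Since $P(\tilde u_t)\tilde u_t=0$, we have $\|P(\tilde u_t)u_t\|\le\epsilon$. So (5) gives
$$P(\tilde u_t)v_t=\tilde v_t+O(\epsilon),\qquad\langle\tilde v_t,v_t\rangle=\langle\tilde v_t,P(\tilde u_t)v_t\rangle=\|\tilde v_t\|^2+O(\epsilon).\tag{13}$$
The last $k$ coordinates of (6), together with (10) and (13), give the second inequality of (11).

Let $E_b\in\mathbb R^N$ be the first $N$ coordinates of the error in (6), so that $E_a=0$ and $\|E_t\|\le C\epsilon$. By part 3 of Lemma 1, $\|\omega_{t+1}-\omega_t\|\le Ch_t/T_j$. Summation by parts gives
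$$\Big|\sum_{t=a}^{b-1}\langle\omega_t,E_{t+1}-E_t\rangle\Big|\le C\epsilon/T_j .$$
Summing (12), we obtain
$$V_b-V_a\ \ge\ \sum_{t=a}^{b-1}\Omega_t\langle\tilde v_t,u_{t+1}-u_t\rangle-\frac{C\epsilon}{T_j}\ \ge\ c\sum_{t=a}^{b-1}h_t\|\tilde v_t\|^2-\frac{C\epsilon}{T_j},$$
where the last step uses (10) and (13). Since $\epsilon/T_j=T_j^2/j^3$, this proves (11).

**Step 3: Convergence of the margin.** Put $G_j=\sum_{t\in B_j}h_t\|\tilde v_t\|^2$ and $U_j=V_{t_j}-\sum_{i\ge j}e_i$. Note that $\sum_{i\ge j}e_i=O(T_j)$. By (11), $U_{j+1}-U_j\ge cG_j$. So the bounded sequence $U_j$ increases to a limit $\gamma_\infty$. With $\Delta_j=\gamma_\infty-U_j$, we have
$$\Delta_j\downarrow0,\qquad\Delta_j-\Delta_{j+1}\ge cG_j.\tag{14}$$
For $t\in B_j$, applying (11) to $[t_j,t)$ and to $[t,t_{j+1})$ gives
$$\Delta_{j+1}-CT_j\le\gamma_\infty-V_t\le\Delta_j+CT_j.\tag{15}$$
By Lemma 1, both $\gamma(\theta_t)$ and $H(\tilde u_t,p_t)$ are within $CT_j$ of $V_t$. So (15) also holds with either of them in place of $V_t$. This proves that $\gamma(\theta_t)\to\gamma_\infty$, and it proves the left inequality of (2).

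**Step 4: Limit points are KKT directions.** By (14), $G_j\to0$. By (11) and Cauchy–Schwarz, the set $\{u_t:t_j\le t\le t_{j+1}\}$ has diameter at most $C\sqrt{G_j}+e_j$, which tends to $0$. So if $u_*$ is a limit point, then $u_t\to u_*$ uniformly along a subsequence of whole blocks.

Along these blocks $H_t\to\gamma(u_*)=\gamma_\infty$. By part 2 of Lemma 1, $p_{n,t}\to0$ whenever $q_n(u_*)>\gamma(u_*)$. Since each $D_n$ is locally bounded with closed graph, the distance from $v_t$ to the compact convex set
$$\operatorname{conv}\bigcup_{n:\,q_n(u_*)=\gamma(u_*)}D_n(u_*)\ -\ L\gamma(u_*)u_*$$
tends to zero. The same holds for the $h_t$-weighted average of $v_t$ over a block. By (10), $\sum_{t\in B_j}h_tv_t=u_{t_{j+1}}-u_{t_j}+o(1)\to0$. So the set contains $0$. Thus $u_*$ is a KKT direction and $\gamma_\infty\in\Gamma$.

**Step 5: The rate.** Apply Lemma 2 at $\gamma_*=\gamma_\infty$. Since $\Gamma$ is finite, one exponent $\alpha$ serves all trajectories.

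Suppose that $j$ is large and $\Delta_{j+1}\ge C_1T_j$, for a large constant $C_1$. For $t\in B_j$, (15) gives $\gamma_\infty-H(\tilde u_t,p_t)\ge\Delta_{j+1}/2$. The variance term of $\mathcal R(\tilde u_t,p_t)^2$ is at most $\sum_np_{n,t}(q_n(\tilde u_t)-V_t)^2\le CT_j^2$. Therefore
$$\|\tilde v_t\|^2\ge c\,\Delta_{j+1}^{2\alpha}-CT_j^2\ge\tfrac c2\,\Delta_{j+1}^{2\alpha},$$
because $\alpha<1$ and $\Delta_{j+1}\to0$. By (14), $\Delta_j-\Delta_{j+1}\ge c\Delta_{j+1}^{2\alpha}$. With $\zeta=2\alpha-1\in(0,1)$, this implies
$$\Delta_{j+1}^{-\zeta}-\Delta_j^{-\zeta}\ge c.\tag{16}$$
Indeed, if $\Delta_j\le2\Delta_{j+1}$, the left side is at least $\zeta(\Delta_j-\Delta_{j+1})\Delta_j^{-2\alpha}\ge c$. Otherwise it is at least $(1-2^{-\zeta})\Delta_{j+1}^{-\zeta}\ge c$.

Now fix a large $j$. If $\Delta_{i+1}<C_1T_i$ for some $i\in[j/2,j)$, then monotonicity gives $\Delta_j\le C_1T(j/2)$. Otherwise (16) holds for all these $i$, and $\Delta_j\le Cj^{-1/\zeta}$. Together with (15), this proves the right inequality of (2) with $\delta=1/\zeta-1>0$. ∎

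## E Proofs of Theorems 2, 4 and 5

### E.1 Proof of Theorem 2

While $\gamma(\theta_t)\ge\gamma_0$, identity (9) gives $r_{t+1}\ge r_t(1+L\gamma_0h_t)$ and $\lambda_t\asymp h_t$. If $r_t$ were bounded, then $h_t$ would be bounded away from zero, which is a contradiction. So $r_t\to\infty$.

For large $z$ we have $|\ell'(z)|=z^{-1}\psi'(\log z)\,e^{-\psi(\log z)}$. Also $\log q_n(\theta_t)=L\tau_t+O(1)$. The properties of $\psi$ listed in Appendix C.1 give
$$\log(1/h_t)\asymp\psi(L\tau_t),\qquad\log\big(\tau_t/T(\tau_t)\big)=O(\log\psi(L\tau_t)).\tag{17}$$
So condition (a) of Theorem 1 holds.

Since $\sum_{t\in B_j}h_t\asymp1$, (17) also gives $\log|B_j|\asymp\psi(Lj)$. For $t\in B_j$ we have $|B_{j-1}|\le t\le C+\sum_{i\le j}|B_i|$. Hence $\log t\asymp\psi(L\tau_t)$. For $\psi(s)=s^\mu$ we get $\tau_t\asymp(\log t)^{1/\mu}$ and $T(\tau)\asymp\tau^{1-\mu}$, and (2) gives the stated rate.

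For the last claim, suppose $\gamma(\theta_a)\ge2\gamma_0$ and $r_a\ge R$. Let $b>a$ be the first index with $\gamma(\theta_b)<\gamma_0$, if there is one. The norm increases on $[a,b]$. For large $R$, (17) holds on $[a,b)$, so the last step is small and $\gamma(\theta_b)\ge\gamma_0/2$.

Steps 1 and 2 of Appendix D then apply to each $B_j\cap[a,b)$. They need only an upper bound on $\sum h_t$, and their constants depend on the trajectory only through $\gamma_0$. Therefore
$$\gamma(\theta_b)\ge V_b\ge V_a-\sum_{j\ge\lfloor\log R\rfloor}e_j\ge2\gamma_0-C\,T(\log R)>\gamma_0$$
for large $R$, a contradiction. ∎

### E.2 Proof of Theorem 4

Write $\theta=(W,\theta')$, and let $\Pi$ be the orthogonal projection onto the span of the inputs. The outputs and the backpropagated gradients depend on $W$ only through $W\Pi$. The rows of each update of $W$ lie in the span of the inputs. So $W_t(\mathrm{Id}-\Pi)$ is constant, with some norm $w>0$, and $\bar\theta_t=(W_t\Pi,\theta_t')$ is itself a GD trajectory. It satisfies
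$$\|\bar\theta_t\|^2=r_t^2-w^2,\qquad\gamma(\theta_t)=(1-w^2/r_t^2)^{L/2}\,\gamma(\bar\theta_t).$$
Thus $\bar\theta_t$ is separating and has the same limiting margin $\gamma_\infty$.

For both losses $T(\tau)\asymp e^{-L\tau}$, and $r_t^L\asymp\log t$ by Theorem 2. The left inequality of (2), applied to $\bar\theta_t$, gives $\gamma(\bar\theta_t)\le\gamma_\infty+Cr_t^{-L}$. Since $L\ge3$,
$$\gamma_\infty-\gamma(\theta_t)\ge\gamma_\infty w^2r_t^{-2}-Cr_t^{-L}\ge c\,(\log t)^{-2/L}.$$
As $\Gamma$ is finite, the left side equals $\operatorname{gap}(\theta_t)$ for large $t$. ∎

### E.3 Proof of Theorem 5

For $\ell_{\rm LN}$ we have $T(\tau)=1/(2L\tau)$. By (10), $\tau_t\asymp\sum_{i<t}\lambda_i$.

In part 1, $\tau_t\asymp\sqrt t/\log t$ and $\lambda_t/T(\tau_t)\asymp1/\log^2t$. So condition (b) of Theorem 1 holds.

In part 2, $\tau_t\asymp t^\kappa$ and $(T(\tau_t)/\tau_t)^M\asymp t^{-2M\kappa}$. Since $2M\kappa<1-\kappa$, condition (a) holds.

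In both cases (2) bounds the gap by $O(1/\tau_t)$. ∎

## F Examples: Proof of Theorem 3

We may assume $z_0\ge1$. Convexity of $\ell$ means that $f$ is nondecreasing on $[z_0,\infty)$.

### F.1 Example: a convolutional network on which light tails are slow

The input is $\mathbf x=(x_0,\dots,x_L)$, with label $+1$. Layer $l$ has one filter $(a_l,b_l)$ and no padding. It maps a vector $(z_i)$ to $(\max\{0,a_lz_i+b_lz_{i+1}\})_i$, so the output after $L$ layers is a scalar. Choose $\mathbf x$ so that
$$\sum_{i=0}^L\binom Li x_i\,a^{L-i}b^i=Q(a,b):=(a^2+b^2)^{L/2}-\tfrac12b^L .$$
The even-indexed entries of $\mathbf x$ are positive and the others vanish. So when all weights are positive, all preactivations are positive. The output is then a symmetric multilinear form in the filters.

If all filters equal $(a,b)$, the output is $Q(a,b)$ and the gradient in each filter is $\nabla Q/L$. Thus equal positive filters remain equal after a step.

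Write the common filter as $\varrho(\cos\varphi,\sin\varphi)$. Then
$$Q=\varrho^L\chi(\varphi),\qquad\chi(\varphi)=1-\tfrac12\sin^L\varphi,\qquad\gamma=L^{-L/2}\chi(\varphi).$$
Start with $\varphi_0=1/2$ and $\varrho_0\ge e$, large enough that $Q_0\ge z_0$. Put $\beta_t=\eta_te^{-f(Q_t)}\varrho_t^{L-2}$. In the radial and angular frame at the current filter, the next filter is
$$\varrho_t\big(1+\beta_t\chi(\varphi_t),\ -\tfrac12\beta_t\sin^{L-1}\varphi_t\cos\varphi_t\big).\tag{18}$$
Since $\frac12\le\chi\le1$, it follows that
$$0<\varphi_t-\varphi_{t+1}\le\frac{\beta_t}{2+\beta_t}\,\varphi_t^{L-1},\qquad\frac{\beta_t}{2+\beta_t}\le\log\frac{\varrho_{t+1}}{\varrho_t}\le\log(1+2\beta_t).$$
In particular $\frac34\varphi_t\le\varphi_{t+1}<\varphi_t$. So the weights stay positive, and $\varrho_t$, $Q_t$ and the margin all increase. The mean value theorem gives $\varphi_{t+1}^{2-L}-\varphi_t^{2-L}\le C\beta_t/(2+\beta_t)$. Summing,
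$$\varphi_t^{2-L}\le C\min\{\log\varrho_t,\ t+1\}.\tag{19}$$

With a constant step size $\varrho_t\to\infty$, since otherwise $\beta_t$ would be bounded away from zero. Whenever $\varrho_t\to\infty$, we have $\sum_t\min\{1,\beta_t\}=\infty$. By (18), $\varphi_t$ then cannot have a positive limit. So the margin increases to $L^{-L/2}$. As $\Gamma$ is finite, for large $t$,
$$\operatorname{gap}(\theta_t)\ge L^{-L/2}-\gamma(\theta_t)\ge c\,\varphi_t^L\ge c\,\big(\min\{\log\varrho_t,\ t+1\}\big)^{-L/(L-2)}.$$
Since $\tau_t=\log\varrho_t+\frac12\log L$, this proves the general bound in part 1, and also Remark 2. For the exponential and logistic losses, Theorem 2 gives $\tau_t\asymp\log\log t$, which completes part 1.

The equal initialization can be replaced by weight sharing. If all layers share one filter, the same computation applies to every $\varphi_0\in(0,\frac12)$, and hence to an open set of initializations.

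**The upper bound in (3).** Suppose that $\eta_t=\eta$ and the gap is $O((\log t)^{-\kappa})$. Put $\mu_L=L/((L-2)\kappa)>1$. The lower bound on the gap then gives
$$\log t\le C(\log\varrho_t)^{\mu_L}.\tag{20}$$

Fix a large $z$. Every step satisfies $\varrho_{t+1}-\varrho_t\le2\eta e^{-f(Q_t)}\varrho_t^{L-1}$, and $f(Q_t)\ge f(z_0)$. While $Q_t<z$ we have $\varrho_t\le(2z)^{1/L}$. So the first iterate with $Q_t\ge z$ has $\varrho_t\le Cz^{1-1/L}\le z$.

From then on, as long as $\varrho_t\le2z$, each step increases $\varrho_t$ by at most $Ce^{-f(z)}z^{L-1}$. So the first time $t(z)$ at which $\varrho_t>2z$ satisfies
$$t(z)\ge c\,e^{f(z)}z^{2-L}.$$
Applying (20) at time $t(z)-1$ gives $f(z)\le C(\log z)^{\mu_L}$.

### F.2 Example: a linear predictor on which heavy tails are slow

We use the two-point dataset of Nacson et al. (2019): $\mathbf x_1=(1,0)$ and $\mathbf x_2=(0,2)$, both with label $+1$. Write $z_n(t)=\langle\theta_t,\mathbf x_n\rangle$. The GD updates are
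$$z_1(t+1)=z_1(t)+\eta e^{-f(z_1(t))},\qquad z_2(t+1)=z_2(t)+4\eta e^{-f(z_2(t))}.$$
Put $C_0=\eta e^{-f(z_0)}$ and start from $z_1(0)=z_2(0)=z_0+C_0$.

Let $A(z)=\int_{z_0}^ze^{f}$. This function is increasing, convex and unbounded. Since $f$ is nondecreasing, $A(z_2(t))$ grows by at least $4\eta$ per step. Since $z_1(t+1)-C_0\le z_1(t)$, the quantity $A(z_1(t)-C_0)$ grows by at most $\eta$ per step. Hence
$$z_2(t)\ge A^{-1}(4\eta t),\qquad z_1(t)\le A^{-1}(\eta t)+C_0.\tag{21}$$
The same two arguments with the coordinates exchanged give $z_1(t)\ge A^{-1}(\eta t)$ and $z_2(t)\le A^{-1}(4\eta t+C)+4C_0$. As $A^{-1}$ is positive and concave, $z_1(t)\asymp z_2(t)$. So the trajectory is separating.

In terms of the ratio $\vartheta=z_2/z_1$, the margin is
$$\gamma=\frac{\min\{1,\vartheta\}}{\sqrt{1+\vartheta^2/4}}.$$
Its maximum $2/\sqrt5$ is the only element of $\Gamma$. It is attained only at $\vartheta=1$, where both one-sided derivatives are nonzero. Hence $\operatorname{gap}(\theta_t)\ge c\,|\log\vartheta_t|$ along the trajectory.

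**The lower bound in (3).** Suppose both examples have gap $O((\log t)^{-\kappa})$. By Appendix F.1, $A(z)\le ze^{f(z)}\le e^z$ for large $z$. Hence $z_1(t)\ge c\log t$. Then (21) gives, for large $t$,
$$\log A^{-1}(4\eta t)-\log A^{-1}(\eta t)\ \le\ \log\frac{z_2(t)}{z_1(t)-C_0}\ \le\ |\log\vartheta_t|+\frac C{\log t}\ \le\ C(\log t)^{-\kappa}.$$
Summing over $t=4^i$ yields $\log A^{-1}(\eta4^j)\le Cj^{1-\kappa}$. By monotonicity, $\log A^{-1}(s)\le C(\log s)^{1-\kappa}$ for all large $s$. Taking $s=A(z)$ gives
$$f(z)\ \ge\ \log A(z)-\log z\ \ge\ c\,(\log z)^{1/(1-\kappa)}-\log z .$$
Since $1/(1-\kappa)>1$, this is the lower bound in (3). ∎
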